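# Distance to Loss of Equilibrium of DC Microgrid with Constant Power Loads from Local Voltage Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract*— The exact conditions for a DC microgrid with constant power loads (CPLs) to have an equilibrium require the full network model. We show that the distance to loss of equilibrium can be certified without it. The microgrid may have any connected resistive network, droop-controlled sources, and CPLs of either sign. It is stressed along a line on which demands do not fall and squared reference voltages do not rise. Every bus observes only the stress level and its own voltage at the high-voltage equilibrium. Three exact snapshots then determine the margin within a factor $\sqrt{27}$, and $2N+1$ snapshots determine it with relative error $O(N^{-2})$. The constants do not depend on the network. For snapshots confined to an initial part of the stress range, no method has a better order, even if only one cable conductance is unknown. With relative measurement error $\delta$ on such a range, the optimal order is $1/\log^2(1/\delta)$. A classical local tuning rule makes every certified operating point stable.

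*Index Terms*— DC microgrid, constant power load, solvability, voltage collapse, local measurements, rational interpolation, stability.

## I. Introduction

A DC microgrid that feeds CPLs loses its equilibrium when the demand is too high or the reference voltage is too low. Liu, Su, Sun, Yuan and Han [1] asked when an equilibrium exists, how the conservativeness of the answer can be reduced, and how the equilibrium can be stabilized. Work on the existence problem falls into two groups, according to whether it starts from a model or from measurements.

The first group uses the admittance matrix and the load powers. Explicit sufficient conditions were obtained from fixed-point theorems in [1]–[4], and a necessary linear matrix inequality (LMI) was given in [5]. For a known model, the problem was then settled. Matveev *et al.* [6] gave a generically exact dynamical test, and Jeeninga, De Persis and van der Schaft [7] characterized the feasible demands of either sign. However, the model may be unavailable in a microgrid whose units are added and removed without central planning.

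The second group estimates the margin from data. One can fit a Thévenin equivalent at a bus [8] or a parabola to a voltage curve [9], but these fits are heuristic in networks with several loads. The distributed indices of [10], [11] use line parameters. The data-driven power flow of [12], for radial AC networks, uses none, but the number of snapshots it requires grows linearly with the network. Poles of Padé approximants have also been used to estimate the collapse point [13]–[15]. To our knowledge, no earlier model-free local method bounds the margin from both sides within factors that hold for every network.

A bound on the safe side is the difficult one. A curve can look regular wherever it is measured and still end abruptly just beyond. This leads to two questions.

1) Can a microgrid be close to losing its equilibrium while no bus sees a sign of it in its own voltage?
2) How accurately can the margin be found from a number of snapshots that does not grow with the network?

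For the model of Section III and the monotone stress paths of Section IV-A, the contributions are as follows.

- The answer to the first question is no. The largest ratio of curvature to slope among the reciprocal voltages determines the margin within a factor $\sqrt{27}$ (Theorem 1).
- Let each node fit a rational function of degree $N$ to its own $2N+1$ exact readings. The smallest pole in the network gives the margin with relative error $O(N^{-2})$, uniformly over all networks. The bound survives measurement errors that are exponentially small in $N$ (Theorem 2).
- For snapshots taken away from collapse, the orders in $N$ and in the measurement error are optimal among all methods, centralized ones included (Theorem 3).

Section II collects the tools, and Section III describes the microgrid. Section IV contains the main results. Section V treats stability, Section VI gives an example, and Section VII concludes. The two longer proofs are in the Appendix.

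## II. Preliminaries and Notation

**Definition 1.** The symbols $\succ,\succeq,\preceq$ denote entrywise inequalities. A Z-matrix is a square matrix with nonpositive off-diagonal entries. All measures are finite and nonnegative, and $\|\sigma\|$ is the total mass of $\sigma$.

**Definition 2.** For $0<T\le\infty$, let $\mathcal P(T)$ be the convex cone of real functions on $(-\infty,T)$ of the form

$$f(t)=f(0)+\int_{[0,1/T]}\frac{t}{1-tx}\,d\sigma(x). \tag{1}$$

It contains all nondecreasing affine functions.

**Lemma 1** [16]. Let $A$ be a symmetric irreducible Z-matrix. If $Ax\succeq0$ and $Ax\ne0$ for some $x\succ0$, then $A$ is positive definite and $A^{-1}$ has positive entries.

**Lemma 2.** *Pick–Nevanlinna representation* [17]. A real function $f$ on $(-\infty,T)$ belongs to $\mathcal P(T)$ if and only if it extends holomorphically to $\mathbb C\setminus[T,\infty)$ with $\operatorname{Im}f(t)\ge0$ for $\operatorname{Im}t>0$.

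**Lemma 3.** *Gauss quadrature* [18]. For every measure on a compact interval and every $N\ge1$, there is a measure on at most $N$ points of that interval with the same moments of orders $0,\dots,2N-1$.

**Lemma 4.** 1) $\mathcal P(T)$ is closed under finite pointwise limits.
2) If $v,w$ are positive on $(-\infty,T)$ and $-v,-w\in\mathcal P(T)$, then $-\sqrt{vw}$ and $1/\sqrt v$ belong to $\mathcal P(T)$.

**Proof.** For $0<t<T$, (1) gives $t\|\sigma\|\le f(t)-f(0)$. The measures of a convergent sequence are therefore bounded, and a weakly convergent subsequence proves 1).

In the upper half-plane, $v$ and $w$ have arguments in $(-\pi,0]$. Their principal square roots are thus holomorphic on $\mathbb C\setminus[T,\infty)$, with arguments in $(-\pi/2,0]$ in the upper half-plane. Lemma 2 gives 2). ∎

## III. DC-Microgrid Model and Control Scheme

We use the model of [1], but allow unequal reference voltages and CPLs that generate power. The set $\mathcal B$ of buses consists of $n\ge1$ converters and $m$ CPLs. The cables have conductances $y_{ij}=y_{ji}\ge0$ and form a connected graph with Laplacian $Y$. A CPL at bus $i$ draws the current $P_i/u_i$, where $P_i$ is real. We set $P_i=0$ at the converters.

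Under the controller of [1], the converters obey

$$X\frac{d\tilde i_L}{d\mathsf t}=V^*-K\tilde i_L-u_S,\qquad C\frac{du_S}{d\mathsf t}=\tilde i_L-i_S. \tag{2}$$

Here $\mathsf t$ is time. The vectors $V^*$, $\tilde i_L$, $u_S$ and $i_S$ hold the reference voltages, inductor currents, output voltages and output currents. The matrices $X$, $K$ and $C$ are positive diagonal. Their entries are the virtual inductances $X_i$, the virtual resistances $k_i$ and the capacitances $C_i$.

In steady state, converter $i$ is an ideal source behind the resistance $k_i$. We therefore join it by a conductance $1/k_i$ to a *reference node* held at the voltage $V_i^*$. Let $\mathcal R$ be the set of reference nodes. An *equilibrium* is a positive solution of

$$u_i\sum_{j\in\mathcal B\cup\mathcal R}y_{ij}(u_j-u_i)=P_i,\qquad i\in\mathcal B. \tag{3}$$

A *subsolution* is a positive vector that has the prescribed values on $\mathcal R$ and satisfies (3) with $\ge$ in place of $=$. We write $\Gamma_1$ for $Y$ with $1/k_i$ added to the diagonal entry of each converter. By Lemma 1, $\Gamma_1^{-1}$ has positive entries.

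## IV. Existence of Equilibrium of DC Microgrid

### A. Problem Formulation

A *stress path* with stress level $t$ is given by

$$P_i(t)=P_i(0)+td_i\quad(i\in\mathcal B),\qquad u_j(t)^2=u_j(0)^2-te_j\quad(j\in\mathcal R), \tag{4}$$

where the $d_i$ and $e_j$ are nonnegative and not all zero, and $d_i=0$ at the converters. This covers load growth, loss of generation and reduction of reference voltages in any fixed proportions.

Call $t$ *feasible* if the squared references in (4) are positive and an equilibrium exists. The *margin* $t_*$ is the supremum of the feasible levels. We assume $t_*>0$. For a common reference $u_{\rm ref}$, the choice $d_i=0$, $e_j=1$ is the design problem of [1], and the critical reference voltage is $(u_{\rm ref}^2-t_*)^{1/2}$.

The task is to find $t_*$ from values of $t$ and the corresponding voltages. The topology, the conductances, the powers and the direction of stress are unknown.

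### B. Related Results

For a common reference and consuming loads, [1] reduces (3) to

$$u_i=u_{\rm ref}-\sum_jA_{ij}/u_j \tag{5}$$

on the load buses, with a positive matrix $A$. The condition $u_{\rm ref}^2>4\|A\|_\infty$ is sufficient for solvability [2], and [1] relaxes it with the help of the Perron vector of $A$. Conversely, $u_{\rm ref}^2$ must be at least four times the Perron root [1]. A greatest equilibrium exists whenever any equilibrium does [6], [7]. The monotone iteration in squared voltages that we use to construct it appears in [19].

Equation (5) is an instance of the quadratic vector equation of random matrix theory, whose solutions are Stieltjes transforms [20, Thm. 2.1]. This suggested statement 3) of Proposition 1 below. The link between such transforms, Gauss quadrature and rational interpolation is classical [21], as is the use of Chebyshev polynomials to locate the edge of a spectrum [22].

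These tools alone bound the margin only from above. Indeed, adding $\epsilon t/(1-t/T)$ to a function of the form (1) creates a singularity at $T$, and for small $\epsilon$ it hardly changes the readings taken below $T$. The new step is to show that a microgrid cannot hide its singularity from all nodes at once.

### C. Two-Sided Conditions for Existence of Equilibrium

**Proposition 1.** The following statements hold.

1) If a subsolution exists at level $t$, there is an equilibrium $u(t)$ that dominates every subsolution. We call it the *operating point*.
2) The margin is finite, and every $t<t_*$ is feasible.
3) At every node, $-u_i^2$ and $g_i=1/u_i$ belong to $\mathcal P(t_*)$.
4) At every bus, $u_i'(t)<0$ for $t<t_*$.

**Proof.** With $v_i=u_i^2$, equation (3) reads $v=F(v)$, where

$$F_i(v)=\frac{\sum_jy_{ij}\sqrt{v_iv_j}-P_i(t)}{\sum_jy_{ij}},\qquad i\in\mathcal B,$$

and the values on $\mathcal R$ are fixed by (4). The map $F$ preserves order. Let $v^0(t)$ solve the linear system

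$$\sum_jy_{ij}(v^0_j-v^0_i)=2P_i(t),\qquad i\in\mathcal B.$$

Since $\Gamma_1^{-1}$ is positive, $v_i^0$ is affine and strictly decreasing in $t$ at every bus.

Let $z$ be a subsolution, so that $z^2\preceq F(z^2)$, with squares taken entrywise. From $z_j^2-z_i^2\ge2z_i(z_j-z_i)$ we get $z^2\preceq v^0$. The inequality of arithmetic and geometric means gives $F(v^0)\preceq v^0$. Hence the iterates $v^{k+1}=F(v^k)$ decrease and stay above $z^2$. Their limit is a fixed point that does not depend on $z$, which proves 1).

For large $t$, $v^0$ is negative at the buses, so $t_*<\infty$. The bus voltages of an equilibrium form a subsolution at every lower level. This proves 2).

All iterates are positive on $(-\infty,t_*)$. By Lemma 4 and induction, $-v_i^k\in\mathcal P(t_*)$. Lemma 4 then gives the same for the limit, and also $g_i\in\mathcal P(t_*)$. This proves 3).

By 3), each $u_i$ is either constant or has a negative derivative everywhere. If it is constant at a bus $i$, then (3) gives $u_i\sum_jy_{ij}u_j'=d_i\ge0$. So $d_i=0$, and all neighboring voltages are constant. By connectivity, all $d_i$ and $e_j$ vanish, which is excluded. ∎

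Let $\mathcal N$ consist of all buses and of the reference nodes with $e_j>0$. The voltage of a reference node is known to its own converter. Define

$$R(t)=\max_{i\in\mathcal N}\frac{g_i''(t)}{2g_i'(t)}. \tag{6}$$

Each term depends on the voltage curve of a single node.

**Theorem 1.** For every microgrid of Section III, every stress path (4) and every $t<t_*$,

$$\frac1{\sqrt{27}\,R(t)}\le t_*-t\le\frac1{R(t)}. \tag{7}$$

To prove the lower bound, we let each node extrapolate its own voltage. The extrapolation rule is convex, and this will make the extrapolated voltages a subsolution whatever the conductances are.

Identify $a=(a_0,a_1,a_2)$ with the polynomial $a_0-a_1h-a_2h^2$, and multiply polynomials modulo $h^3$. Put $c=1/\sqrt{27}$ and

$$D=\Big\{a:\ a_0>0,\ \ \frac{a_1^2}{2a_0}\le a_2\le a_1-\frac{a_1^2}{a_0}\Big\}.$$

This is a convex cone, because $a_1^2/a_0$ is convex. On $D$ define

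$$A=2a_0a_1,\qquad B=A+4a_0a_2-2a_1^2,\qquad H(a)=\big(a_0^2-c\sqrt{AB}\big)^{1/2}. \tag{8}$$

Note that $0\le A\le B$ on $D$.

**Proposition 2.** The function $H$ is positive and convex on $D$. For $a\in D$ with $a_1>0$, there is a linear functional $\ell_a$ such that

$$H(a)\,\nabla H(a)\cdot b=\ell_a(ab)\ \text{ for all }b,\qquad\ell_a(1)=1,\qquad\ell_a(h)\ge c. \tag{9}$$

**Proof.** If $a_1=0$, then $H=a_0>0$. Suppose $a_1>0$, and put $\kappa=B/A$ and $E=c\sqrt{AB}$. As $H$ is homogeneous of degree one, we may take $a_0=1$ when checking positivity and convexity. Then $B=A+4a_2-A^2/2$, and the upper constraint on $a_2$ becomes $2\kappa+3A\le6$. Therefore

$$E\Big(3+\frac{2B}{A^2}\Big)=c\sqrt\kappa\,(3A+2\kappa)\le6\sqrt3\,c=2. \tag{10}$$

In particular $E\le2/3$, so $H$ is positive and smooth near $a$.

By homogeneity, the Hessian of $H$ annihilates $a$. It thus suffices to test it along lines on which $a_0=1$. Denote derivatives along such a line by dots, and put $\alpha=\dot A/A$ and $\beta=\dot B/B$. Since $\ddot A=0$ and $\ddot B=-\dot A^2$,

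$$\dot E=\frac E2(\alpha+\beta),\qquad\ddot E=-\frac{EQ}4,\qquad Q=(\beta-\alpha)^2+\frac{2A^2}B\alpha^2.$$

Write $\alpha+\beta=(\beta-\alpha)+2\alpha$. The Cauchy–Schwarz inequality gives $(\alpha+\beta)^2\le(1+2B/A^2)Q$. With $H=\sqrt{1-E}$ and (10), we obtain

$$4H^3\ddot H=-2(1-E)\ddot E-\dot E^2\ge\frac{EQ}4\Big[2-E\Big(3+\frac{2B}{A^2}\Big)\Big]\ge0.$$

So $H$ is convex on $D\cap\{a_1>0\}$, and by continuity on $D$.

Finally, write $a^2=f_0+f_1h+f_2h^2$. Then $A=-f_1$, $B=-f_1-2f_2$ and $H^2=f_0-c\sqrt{AB}$. The differential of $H^2$ with respect to $(f_0,f_1,f_2)$ is

$$\ell_a(w_0+w_1h+w_2h^2)=w_0+\frac c2\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big)w_1+\frac c{\sqrt\kappa}\,w_2.$$

The differential of $a\mapsto a^2$ is $b\mapsto2ab$. The chain rule and $\sqrt\kappa+1/\sqrt\kappa\ge2$ give (9). ∎

**Proof of Theorem 1.** Let $\sigma_i$ be the measure of $g_i$ in (1). Then

$$g_i'(t)=\int\frac{d\sigma_i(x)}{(1-tx)^2},\qquad\frac{g_i''(t)}2=\int\frac{x\,d\sigma_i(x)}{(1-tx)^3}. \tag{11}$$

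On $[0,1/t_*]$ we have $x/(1-tx)\le1/(t_*-t)$, so $R(t)\le1/(t_*-t)$. At every bus, $u_i^2$ is concave with negative derivative, so $g_i''>0$. Hence $R=R(t)>0$, and the upper bound in (7) follows.

For each node, let $a^i$ be the second-order Taylor polynomial of $h\mapsto u_i(t+h/R)$. We claim that $a^i\in D$. This is clear for a constant reference. For $i\in\mathcal N$, the lower constraint on $a_2^i$ expresses the concavity of $u_i^2$. The upper constraint holds because

$$\frac{a_2^i}{a_1^i}+\frac{a_1^i}{a_0^i}=\frac1R\,\frac{g_i''(t)}{2g_i'(t)}\le1.$$

Put $z_i=H(a^i)>0$. At a reference node, $A=B=e_j/R$. So $z_j^2=u_j(t)^2-ce_j/R$, which is the value prescribed by (4) at level $t+c/R$.

At a bus, expanding (3) to second order gives

$$\sum_jy_{ij}\,a^i(a^j-a^i)=P_i(t)+\frac{d_i}Rh.$$

Since $a_1^i>0$, convexity and (9) yield

$$\begin{aligned}z_i\sum_jy_{ij}(z_j-z_i)&\ge\sum_jy_{ij}\,H(a^i)\,\nabla H(a^i)\cdot(a^j-a^i)\\&=\ell_{a^i}\Big(P_i(t)+\frac{d_i}Rh\Big)\ \ge\ P_i\Big(t+\frac cR\Big).\end{aligned}$$

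Thus $z$ is a subsolution at level $t+c/R$. By Proposition 1, $t+c/R\le t_*$. ∎

**Corollary 1.** Start at $t_0=0$ and set $t_{k+1}=t_k+1/(6R(t_k))$. Then $0<t_*-t_k\le(5/6)^kt_*$ for all $k$.

**Proof.** By (7), each step is at least $1/6$, and at most $\sqrt{27}/6<1$, of the remaining margin. ∎

**Remark 1.** The identity $\ell_a(1)=1$ makes the sign of $P_i$ irrelevant. Thus (7) remains accurate when large loads are nearly canceled by nearby generation. It is also uniform as $t$ approaches $t_*$.

We now replace derivatives by snapshots and reduce the gap in (7). Put

$$\gamma_N=\max\Big\{\frac1{\sqrt{27}},\ 1-\frac{81}{(2N-3)^2}\Big\}.$$

**Theorem 2.** Consider any microgrid of Section III and any stress path (4). Let $N\ge1$ and $0=t_0<t_1<\dots<t_{2N}<t_*$.

1) For each $i\in\mathcal N$, there is a unique rational function, with numerator and denominator of degree at most $N$, that equals $g_i$ at these levels. Its poles are real. Let $T_i$ be its smallest pole, or $\infty$ if it has none, and let $\hat t=\min_{i\in\mathcal N}T_i$. Then

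$$\gamma_N\,\hat t\le t_*\le\hat t. \tag{12}$$

In particular, an equilibrium exists for every $t<\gamma_N\hat t$, and no $t>\hat t$ is feasible.

2) Let $N\ge7$ and $t_k=k\tau/(2N)$ with $\tau\le t_*/2$. Suppose that each $g_i(t_k)$ is only known to lie in an interval of length at most $\delta\,(g_i(\tau)-g_i(0))$, where

$$\delta\le\Big(\frac{\tau}{90\,t_*}\Big)^{2N}. \tag{13}$$

Let $T_i$ be the supremum of all $T$ for which some function in $\mathcal P(T)$ passes through the intervals of node $i$. Then (12) still holds.

The proof is in Appendix A.

**Remark 2.** For three snapshots, the pole is explicit:

$$T_i=\frac{g_i(t_2)-g_i(t_1)}{\dfrac{g_i(t_2)-g_i(0)}{t_2}-\dfrac{g_i(t_1)-g_i(0)}{t_1}}. \tag{14}$$

For every $N$, the only network-wide computation is one minimum. In part 2), the inequality $t_*\le\hat t$ holds for any $\delta$, so (13) can be checked with $\hat t$ in place of $t_*$. If $\tau/t_*$ is bounded below and $\delta$ is small, one can take $N$ of order $\log(1/\delta)$. The relative error is then $O(1/\log^2(1/\delta))$.

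### D. Limits of Accuracy

A central unit could compare readings from different buses, measure currents, and know almost the whole model. In the worst case, this does not improve the orders in Theorem 2.

Call two microgrids, with their stress paths, a *close pair* if:

- they have fixed unit references and positive loads that grow proportionally;
- their margins lie in $[1/2,5]$;
- they differ only in the conductance of one cable.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following properties.

1) For every $N\ge1$ and any $2N+1$ distinct levels in $[0,1/4]$, there is a close pair whose operating points have identical voltages and currents at these levels, and whose margins have ratio at least $1+c_0/N^2$.

2) For every $0<\delta\le1/2$, there is a close pair whose margins have ratio at least $1+c_0/\log^2(1/\delta)$, while at every bus the two functions $g_i$ differ on $[0,1/4]$ by at most $\delta\,(g_i(1/4)-g_i(0))$. This increment may be taken in either microgrid.

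The proof is in Appendix B.

## V. Stability Analysis of DC Microgrid

The stabilization problem of [1] can also be solved without the network model. The tuning rule below is the classical Brayton–Moser inequality [23]; see [24] for related topology-independent rules. We verify that it covers the whole range certified in Section IV.

### A. Small-Signal Model around Equilibrium

Fix $t<t_*$ and put $\Gamma_2=\Gamma_1-\operatorname{diag}\{P_i/u_i^2\}$. Dividing (3) by $u_i$ and differentiating in $t$ gives

$$\big(\Gamma_2(-u')\big)_i=\frac{d_i}{u_i}-\sum_{j\in\mathcal R}y_{ij}u_j',\qquad i\in\mathcal B.$$

The right side is nonnegative and not identically zero, and $-u'\succ0$ on $\mathcal B$. By Lemma 1, $\Gamma_2$ is positive definite.

Its load block is therefore invertible, so the load voltages are locally smooth functions of $u_S$. The Schur complement $S$ of that block is positive definite. The linearization of (2) has the matrix

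$$J=\begin{bmatrix}-X^{-1}K&-X^{-1}\\C^{-1}&-C^{-1}(S-K^{-1})\end{bmatrix}.$$

### B. Stability Conditions and Stabilization

**Proposition 3.** If $0<X_i\le k_i^2C_i$ at every converter, the operating point is locally exponentially stable for every $t<t_*$.

**Proof.** Suppose that $J$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Eliminating the currents gives a vector $\phi\ne0$ with

$$\big(\lambda C+(K+\lambda X)^{-1}-K^{-1}+S\big)\phi=0.$$

As $S$ is invertible, $\lambda\ne0$. Multiplying by $\phi^*/\lambda$, we get

$$\sum_i|\phi_i|^2\Big(C_i-\frac{X_i/k_i^2}{1+\lambda X_i/k_i}\Big)+\frac{\phi^*S\phi}{\lambda}=0.$$

Since $|1+\lambda X_i/k_i|>1$, the sum has positive real part. The last term has nonnegative real part, which is a contradiction. ∎

A stable equilibrium can thus be certified in two steps.

**Step 1.** Each converter chooses $0<X_i\le k_i^2C_i$.

**Step 2.** Each node computes $T_i$, and the stress level is kept below $\gamma_N\min_iT_i$.

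## VI. Case Study

One converter feeding one load can be treated in closed form.

### A. The Constant in Theorem 1

Take a unit reference, a total resistance of one, and $P=t/4$. Then $t_*=1$, and the load voltage is $(1+\omega)/2$ with $\omega=\sqrt{1-t}$. The maximum in (6) is attained at the load, and

$$(t_*-t)R(t)=\frac14+\frac{\omega}{2(1+\omega)}.$$

This tends to $1/4$ at collapse. Hence the constant $1/\sqrt{27}\approx0.192$ in (7) cannot be raised above $0.25$.

### B. A Certificate from Three Snapshots

Let the reference be 100 V, and let the virtual and cable resistances be 0.5 Ω each. The load is $(2400+t)$ W, so the true margin is 100 W. Table I lists the readings and the poles (14).

TABLE I. Snapshots and Local Estimates

| Bus | $t=0$ | $t=19$ | $t=36$ | $T_i$ |
|---|---|---|---|---|
| Converter | 80 V | 79.5 V | 79 V | 309.2 W |
| Load | 60 V | 59 V | 58 V | 266.5 W |

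Theorem 2 places the margin between 51 W and 267 W. The same interval would be valid for a meshed microgrid of any size whose smallest local estimate is 266.5 W.

## VII. Conclusions

Along a monotone affine stress path, a DC microgrid with CPLs cannot approach the loss of its equilibrium unnoticed by every node. Three exact snapshots bound the margin within a universal factor, and $2N+1$ snapshots reduce the relative error to $O(N^{-2})$. For snapshots taken away from collapse, this order is optimal, and precision improves only logarithmically with sensor accuracy. Probing closer to the limit, as in Corollary 1, converges geometrically.

The results assume ideal CPLs, steady-state readings at all buses, and a common known stress level. They do not cover constant-current loads or coupled AC power flow. The best constant in Theorem 1 lies in $[1/\sqrt{27},1/4]$ and is not determined here.

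## Appendix

### A. Proof of Theorem 2

Rescale $t$ so that $t_*=1$, and put $\Pi(x)=\prod_{k=1}^{2N}(1-t_kx)$. On $[0,1]$, the function $1/\Pi$ is increasing and at least one.

*Step 1: The interpolant.* Apply Lemma 3 to $d\sigma_i/\Pi$, and call the resulting measure $\mu_i$. Let $r_i$ be the function (1) with $r_i(0)=g_i(0)$ and measure $\Pi\,d\mu_i$. Its numerator and denominator have degree at most $N$. Since $\Pi(x)/(1-t_kx)$ is a polynomial of degree $2N-1$, we have $r_i(t_k)=g_i(t_k)$.

Two such rational functions that agree at $2N+1$ points coincide. The poles of $r_i$ are the reciprocals of the nonzero atoms of $\mu_i$. Hence $T_i\ge1$ and $r_i\in\mathcal P(T_i)$. In part 2), $T_i\ge1$ because $g_i$ itself passes through the intervals. This proves the upper bound in (12).

*Step 2: What the data determine.* A polynomial $p$ of degree at most $2N-1$ has the expansion

$$\frac{p(x)}{\Pi(x)}=\sum_{k=1}^{2N}\frac{w_k}{1-t_kx},\qquad w_k=\frac{p(1/t_k)}{\prod_{j\ge1,\,j\ne k}(1-t_j/t_k)}.$$

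For $f\in\mathcal P(T)$ with $T\ge1$ and measure $\sigma$, it follows that

$$\Lambda(f):=\sum_{k=1}^{2N}w_k\frac{f(t_k)-f(0)}{t_k}=\int\frac p\Pi\,d\sigma. \tag{15}$$

We take $p=(x-\theta)q^6$, with $q$ a real polynomial and $0<\theta<1$. By monotonicity of $1/\Pi$,

$$\Lambda(g_i)\ge\frac1{\Pi(\theta)}\int p\,d\sigma_i. \tag{16}$$

First let $q=1$ and $\theta=c=1/\sqrt{27}$. Theorem 1 at $t=0$ and (11) give a node $i\in\mathcal N$ with $\int(x-c)\,d\sigma_i\ge0$. Then $\Lambda(r_i)=\Lambda(g_i)\ge0$. The nonzero measure of $r_i$ therefore cannot be supported in $[0,c)$, and so $cT_i\le1$. This proves (12) for $N\le6$.

*Step 3: A polynomial concentrated at the edge.* Let $N\ge7$, $l=\lfloor(N-1)/3\rfloor$ and $\nu=2l+1$. Then $5\le\nu\le N$ and $\nu\ge(2N-3)/3$. Define a polynomial of degree $l$ by

$$q(\cos^2\varphi)=\frac{\sin\nu\varphi}{\nu\sin\varphi}=\frac1\nu\sum_{k=-l}^l\cos2k\varphi.$$

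Put $\theta=1-9/\nu^2$, so that $\theta\ge\gamma_N$ and $\deg p=6l+1\le2N-1$.

For $x\in[0,1]$, let $s=\nu^2(1-x)$. The first expression for $q$ gives $sq^2\le1$. The second, together with $\cos2k\varphi\ge1-2k^2\sin^2\varphi$, gives $q\ge1-s/6$. We claim that

$$(9-s)\,q^6\ge\frac{3-s}{(0.7+s)^3}. \tag{17}$$

- For $0\le s\le3$, the function $(1-s/6)^2(0.7+s)$ is log-concave and is at least $0.7$ at both ends. So $q^6(0.7+s)^3\ge0.343$, and $0.343(9-s)\ge3-s$.
- For $3\le s\le9$, the left side is nonnegative and the right side is nonpositive.
- For $s\ge9$, use $q^6\le s^{-3}$ and
$$\frac{s-9}{s-3}\le1-\frac{2.1}s\le\Big(\frac s{s+0.7}\Big)^3.$$

*Step 4: Theorem 1 near collapse.* Apply Theorem 1 at $t=(1+0.7/\nu^2)^{-1}$. No measurement is needed at this level. By (11), some $i\in\mathcal N$ satisfies

$$\int\frac{(1-t)x-c(1-tx)}{(1-tx)^3}\,d\sigma_i\ge0.$$

Here $1-tx=t(0.7+s)/\nu^2$ and $(1-t)x\le0.7t/\nu^2$. Since $0.7(\sqrt{27}-1)<2.94$, we get

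$$\int\frac{2.94-s}{(0.7+s)^3}\,d\sigma_i\ge0.$$

Now $\nu^2p=(9-s)q^6$, so (16) and (17) give

$$\Lambda(g_i)\ge\frac{0.06\,\|\sigma_i\|}{\nu^2(0.7+\nu^2)^3}\ge\frac{\|\sigma_i\|}{20\,\nu^8}>0. \tag{18}$$

Hence $\Lambda(r_i)>0$. By (15), the measure of $r_i$ has mass above $\theta$, so $\theta T_i\le1$. This proves part 1).

*Step 5: Measurement errors.* The zeros of $q$ lie in $(0,1)$, and its leading coefficient is $4^l/\nu$. Thus $|p(x)|\le(4x)^{2N-1}$ for $x\ge1$. For equally spaced levels,

$$\sum_{k=1}^{2N}\frac{|w_k|}{t_k}\le\sum_{k=1}^{2N}\frac{4^{2N-1}}{\prod_{j\ge0,\,j\ne k}|t_k-t_j|}\le4^{2N-1}\Big(\frac{2N}\tau\Big)^{2N}\frac{2^{2N}}{(2N)!}\le\frac14\Big(\frac{22}\tau\Big)^{2N}.$$

Since $\tau\le1/2$, (1) gives $g_i(\tau)-g_i(0)\le\|\sigma_i\|$.

Let $f\in\mathcal P(T)$, with $T\ge1$, pass through the intervals of the node found in Step 4. By (13),

$$|\Lambda(f)-\Lambda(g_i)|\le\frac\delta2\Big(\frac{22}\tau\Big)^{2N}\|\sigma_i\|\le\frac{\|\sigma_i\|}{2\cdot16^N}.$$

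For $N\ge7$ we have $16^N>10N^8\ge10\nu^8$. So (18) gives $\Lambda(f)>0$, and $\theta T\le1$ as before. Taking the supremum over $T$ proves part 2). ∎

### B. Proof of Theorem 3

The idea is to build a ladder whose last bus imitates a single load on a single line, but whose margin is slightly larger. Below, $b_1,b_2,b_3$ are absolute constants.

*Step 1: The ladder.* Let $M\ge1$, $0<\eta\le1/4$ and $p=(1+t)/8$. Take $M+1$ loads with powers $\eta^j(1+\epsilon_j)p$, where $|\epsilon_j|\le1/9$ and $\epsilon_{M+1}=0$.

Each load has its own converter with unit reference. The series conductance from that reference to load $j$ is $\eta^j$ for $j\ge2$, and $2\eta$ for $j=1$. The resistance is split equally between droop and cable, so the converter voltage is $(1+u_j)/2$.

For $j\ge2$, join loads $j-1$ and $j$ by a conductance $\zeta_j\eta^j$. Set $\zeta_j=1$ for $1\le j\le M$ and $\zeta_{M+1}=\zeta\in(0,1]$. With $u_0=1$ and $\zeta_{M+2}=0$, equation (3) becomes

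$$u_j\big[1-u_j+\zeta_j(u_{j-1}-u_j)+\eta\zeta_{j+1}(u_{j+1}-u_j)\big]=(1+\epsilon_j)p. \tag{19}$$

For $t\ge0$, the bound $u^2\preceq v^0$ in Proposition 1 shows that all voltages are at most one. The equation for $j=1$ then gives $8p/9\le(2+\eta)/4$, so $t_*\le5$. For $t\le3/5$, the load voltages $z_j=2/3$ give a subsolution. So $t_*\ge3/5$, and the operating point lies in $[2/3,1]^{M+1}$ for $t\in[0,1/4]$.

For these $t$, (19) has exactly one solution in that cube, even when $\eta$ or $\zeta$ is zero. Existence in the limiting cases follows by compactness. For uniqueness, divide (19) by $u_j$ and subtract the equations of two solutions. At an index where their difference attains a positive maximum $\mu$, the left side is at most $-\mu$. The right side is at least $-\mu/2$, because $(1+\epsilon_j)p\le2/9$. This is impossible. By uniqueness and compactness, the solution is uniformly continuous in $(t,\epsilon,\eta,\zeta)$.

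*Step 2: The margins.* Put $\zeta_0=1/(32(M+1)^2)$ and assume $|\epsilon_j|\le\zeta_0$. Microgrid I has $\zeta=1$, and microgrid II has $\zeta=\zeta_0$. They form a close pair.

In II, the last equation of (19) gives $p\le(1+\zeta_0)/4$. Its margin is therefore at most $1+2\zeta_0$.

In I, take $z_j=\frac12+8\zeta_0(M+1-j)$ for $j\ge1$. Then $z_j(1-z_j)\ge\frac14-2\zeta_0$, and the left side of (19) is at least

$$\tfrac14-2\zeta_0+4\zeta_0(1-\eta)\ge\tfrac14+\zeta_0.$$

At $t=1+4\zeta_0$, the right side is at most $(1+\zeta_0)(1+2\zeta_0)/4\le\frac14+\zeta_0$. So $z$ is a subsolution there, and

$$t_*^{\rm I}/t_*^{\rm II}\ge\frac{1+4\zeta_0}{1+2\zeta_0}\ge1+\zeta_0. \tag{20}$$

*Step 3: The limit $\eta=0$.* For $j\le M$, (19) now gives $u_j=\Phi(u_{j-1},(1+\epsilon_j)p)$, where

$$\Phi(u,p)=\frac{(1+u)(1+\omega)}4=\frac{1+u}2-\frac{2p}{(1+u)(1+\omega)},\qquad\omega=\sqrt{1-\frac{8p}{(1+u)^2}}.$$

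Let $p$ be complex with $|p|\le2/9$, and let $u$ lie in the convex set $\Omega=\{\operatorname{Re}u\ge2/3,\ |u|\le4/3\}$. Then $\operatorname{Re}\omega\ge3/5$, and so

$$\Big|\Phi-\frac{1+u}2\Big|\le\frac16,\qquad|\partial_u\Phi|=\frac14\Big|1+\frac1\omega\Big|\le\frac23.$$

Thus $\Phi(\cdot,p)$ is a contraction of $\Omega$. Its fixed point is $a=(1+\sqrt{1-4p})/2$, the voltage of a single load. Since $|1-a|=|p/a|<1$, replacing $u_0=1$ by $u_0=a$ changes $u_M$ by at most $(2/3)^M$.

*Step 4: Proof of 2).* Take $\epsilon=0$ and $t\in[0,1/4]$. At $\eta=0$, the first $M$ voltages are the same in I and II, and $|u_M-a|\le(2/3)^M$. The last voltage solves $1-u-p/u+\zeta(u_M-u)=0$. The function $1-u-p/u$ decreases on $[2/3,1]$ and vanishes at $a$, so this voltage lies between $a$ and $u_M$. Hence, for small $\eta>0$, corresponding voltages in I and II differ by at most $2(2/3)^M$.

Next, divide (19) by $u_j$ and compare $t=0$ with $t=1/4$. All voltages decrease, so

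$$3\big(u_j(0)-u_j(1/4)\big)\ge p(1/4)-p(0)=1/32.$$

Thus $g_i(1/4)-g_i(0)\ge1/192$ at every bus, converters included. It suffices to take $M$ of order $\log(1/\delta)$, and (20) proves 2).

*Step 5: Proof of 1).* Let $M>2N$. Put $\epsilon_{M-k}=\xi_k$ for $0\le k\le2N$, and set the other $\epsilon_j$ to zero. We will choose $\xi$ so that $u_M=a$ at all the given levels.

Start with $\eta=0$. For either choice of $u_0$ in Step 3, $u_M$ is holomorphic and bounded by $4/3$ on $|p|<1/5$, $\|\xi\|_\infty<1/9$. For $u_0=a$ and $\xi=0$, all $u_j$ equal $a$, and the linearized recursion is

$$(3a-1)\Delta u_j=a\,\Delta u_{j-1}-p\epsilon_j.$$

Put $\rho=a/(3a-1)$. Returning to $u_0=1$, define $W$ by

$$\frac{3a-1}p\,(a-u_M)=\sum_{k=0}^{2N}\xi_k\rho^k-W(\rho,\xi). \tag{21}$$

The map $t\mapsto\rho$ takes $[0,1/4]$ bijectively onto an interval $I\subset(1/2,1)$. On a fixed complex neighborhood of $I$, both $a=\rho/(3\rho-1)$ and $p=a(1-a)$ are holomorphic, with $1/9<|p|<1/5$. Step 3 and Cauchy's estimate in $\xi$ give, on that neighborhood,

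$$|W|\le b_1\big((2/3)^M+\|\xi\|_\infty^2\big)\qquad\text{for }\|\xi\|_\infty\le1/18.$$

For real $\xi$, let $G(\xi)$ be the coefficient vector of the polynomial of degree at most $2N$ that interpolates $W(\cdot,\xi)$ at the given values of $\rho$. A divided difference of order $k$ is at most $\sup_I|\partial_\rho^kW|/k!$. By Cauchy's estimate, this is at most $\sup|W|$ times the $k$th power of an absolute constant. The absolute coefficients of the $k$th Newton basis polynomial sum to at most $2^k$. Therefore, however the levels are spaced,

$$\|G(\xi)\|_\infty\le b_2^N\big((2/3)^M+\|\xi\|_\infty^2\big).$$

Take $M=b_3N$ with a sufficiently large integer $b_3$, and let $r=(2/3)^{M/2}$. Then $r\le\zeta_0$, and $G$ maps the real cube $\|\xi\|_\infty\le r$ into the cube of radius $r/2$.

Now let $\eta>0$ and $\zeta=0$. Define $W$ at the given levels by (21), and define $G$ as before. By the uniform continuity in Step 1, for small $\eta$ the map $G$ is continuous and still sends the cube of radius $r$ into itself. Brouwer's theorem gives $\xi=G(\xi)$. By (21), $u_M=a$ at all the given levels.

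Since $\zeta=0$, also $u_{M+1}=a$. The last cable has no voltage across it, so the same vectors solve (19) for every $\zeta$. By uniqueness, they are the operating points of both I and II. The voltages and currents of the two microgrids thus agree at all the given levels, and (20) with $M=b_3N$ proves 1). ∎
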